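# UNDECIDABILITY IN PARTIALLY ORDERED SET OPTIMIZATION: MINIMAL PAIRS OF POLYTOPES IN DIMENSION AT LEAST 19

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns minimal pairs of compact convex sets in $\mathbb{R}^n$, which are the solutions of a convex set optimization problem ordered by the Minkowski difference. The solution set of this problem is contractible, and hence path connected. We prove that its elements nevertheless cannot be recognized: for every $n\ge 19$, minimality of a pair of rational polytopes in $\mathbb{R}^n$ is undecidable. More precisely, it is $\Pi^0_2$-complete, even for one fixed first polytope. Further, we construct a pair of rational polytopes in $\mathbb{R}^{19}$ which contains exactly one equivalent minimal pair, and this minimal pair is not computable. Finally, we apply the results to quasidifferentials and DC decompositions of piecewise linear functions of 19 variables.

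**Keywords.** Minimal pairs; Minkowski difference; Partial order relations; Path connectedness; Quasidifferentials; Undecidability.

## 1. Introduction

In set optimization, the values of the objective map are sets, and they are compared through set relations such as those of Kuroiwa [12]. Karaman et al. [11] used the Minkowski difference to define a lower and an upper relation which are partial orders on bounded sets. Each asks that one set contain a suitable translate of the other.

A basic task is to describe the resulting solution sets. Following Han et al. [8], Kapoor, Ahmad and Sharma [10] studied path connectedness for the lower relation under compactness and strict generalized convexity, and asked for weaker assumptions. Their method sends each feasible point to a minimal solution below it. Such results are meant to let one pass from solution to solution. This raises two prior questions. Can a minimal solution be recognized? Can a minimal solution below a given feasible point be found?

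We answer these questions for a classical problem governed by the upper relation. Two pairs $(A,B)$ and $(K,M)$ of compact convex sets are equivalent if $A+M=B+K$, and one seeks the inclusion-minimal pairs in an equivalence class. The problem comes from the calculus of Demyanov and Rubinov [4], in which a quasidifferential is determined only up to this equivalence.

Pallaschke et al. [15] proved that minimal pairs exist. In the plane they are unique up to translation [5] and admit an explicit characterization [1]. In $\mathbb{R}^3$ uniqueness fails [5], but Grzybowski [6] proved that a minimal pair equivalent to a pair of polytopes still consists of polytopes. In general dimension, Pallaschke and Urbański gave sufficient criteria for minimality [16] and methods for shrinking non-minimal pairs [17]. Characterizing minimality is a central problem of the theory; see the monograph [18] and the survey [19].

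Our main result is that no effective characterization exists in dimension 19 or higher, even for polytopes. We exhibit a polytope $A\subseteq\mathbb{R}^{19}$ with 104 vertices which has the following properties.

(a) The set of rational polytopes $B$ for which $(A,B)$ is minimal is $\Pi^0_2$-complete (Theorem 4.2). Thus no effective list of tests certifies all minimal pairs, and none certifies all non-minimal pairs.

(b) For some rational polytope $B$, the pair $(A,B)$ contains exactly one equivalent minimal pair, and that pair is not computable (Theorem 4.3).

(c) For some rational polytope $B$, the pair $(A,B)$ is not minimal, although it contains no smaller equivalent pair of polytopes (Corollary 4.1).

The obstruction is not topological. In every finite dimension the solution set is contractible, without compactness of the feasible set or strict convexity of the objective (Theorem 4.1). That statement is an adaptation of the methods of Peleg [21], Luc [13] and [8, 10]; see also [14].

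The new ingredient is Theorem 3.1. It converts invariance of a convex set under finitely many affine maps into a single equation $A+M=B+K$ with polytopes $A$ and $B$. We combine it with three known devices: Post's word problems [22, 23], their matrix encoding [2, 20], and amplification by a restart map, as used by Blondel and Tsitsiklis [3]. The closest result on Minkowski addition known to us is in the preprint [9], where Post's correspondence problem gives undecidability of the summand relation for certain self-similar plane convex sets. For rational polytopes the summand relation is decidable, so a different mechanism is needed here.

Section 2 fixes notation and formulates the optimization problem. Section 3 introduces edge conditions and proves the encoding theorem. Section 4 contains the results on the solution set. Section 5 treats piecewise linear functions, and Section 6 records what remains open.

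## 2. Preliminaries

Let $\mathscr{K}^n$ be the family of nonempty compact convex subsets of $\mathbb{R}^n$, with the Hausdorff metric. For $K,M\in\mathscr{K}^n$ and $u\in\mathbb{R}^n$, put
$$\sigma_K(u):=\max_{x\in K}\langle u,x\rangle,\qquad K(u):=\{x\in K:\langle u,x\rangle=\sigma_K(u)\},\qquad M\dot-K:=\{x:x+K\subseteq M\}.$$

We use the following facts from [24]. The map $K\mapsto\sigma_K$ is an additive order isomorphism onto the finite sublinear functions. One has $(K+M)(u)=K(u)+M(u)$, and the directional derivative of $\sigma_K$ at $u$ is $\sigma_{K(u)}$. By Blaschke's theorem, bounded sequences in $\mathscr{K}^n$ have convergent subsequences.

**Definition 2.1.** Let $A,B\in\mathscr{K}^n$.

(a) A *subpair* of $(A,B)$ is a pair $(K,M)$ in $\mathscr{K}^n$ such that $A+M=B+K$, $K\subseteq A$ and $M\subseteq B$.

(b) The pair $(A,B)$ is *minimal* if it is its only subpair.

The first members of the pairs equivalent to $(A,B)$ form the family
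$$\mathscr{F}(A,B):=\{K\in\mathscr{K}^n:\ \sigma_K-\sigma_A+\sigma_B\text{ is convex}\}.$$
The second member is determined by $\sigma_M=\sigma_K-\sigma_A+\sigma_B$. Hence $(K,M)$ is minimal if and only if $K$ is inclusion-minimal in $\mathscr{F}(A,B)$. This family is closed and convex, and it is stable under adding any element of $\mathscr{K}^n$.

Let $C=\mathbb{R}^n_+$. The upper relation of Karaman et al. [11] is
$$K\preceq^{mu}_C M\iff (M\dot-K)\cap C\neq\emptyset .$$
In the notation of [10], it reads $M\preceq^{ml}_{-C}K$. To remove translations, let
$$S:=\{K\in\mathscr{F}(A,B):\ \min_{x\in K}x_i=0\text{ for }i=1,\dots,n\},$$
and consider the problem
$$\min F(K):=K\quad\text{subject to }K\in S.\tag{P}$$
Through support functions, $S$ is a closed convex subset of the space of continuous functions on the unit sphere $\mathbb{S}^{n-1}$, and $F$ is affine.

**Definition 2.2.** The *lower level map* of (P) is $L(M):=\{K\in S:K\preceq^{mu}_C M\}$. An element $M\in S$ is a *minimal solution* of (P) if $L(M)=\{M\}$. The set of minimal solutions is denoted by $\mathrm{Min}(F,S)$.

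**Remark 2.1.** If $K,M\in S$ and $K+c\subseteq M$, then $c\in C$ automatically. Thus $K\in L(M)$ means that $M$ contains a translate of $K$. Every member of $\mathscr{F}(A,B)$ has exactly one translate in $S$, and no compact set is a translate of a proper subset of itself. Therefore $\mathrm{Min}(F,S)$ represents the minimal pairs equivalent to $(A,B)$, one from each translation class.

Polytopes, polyhedral cones and affine maps are called *rational* if they are given by rational data. A set $K\in\mathscr{K}^n$ is *computable* if some algorithm, given $k\ge1$, returns a rational polytope within distance $1/k$ of $K$.

A set of finite objects is $\Pi^0_2$ if it has the form $\{e:\forall k\,\exists l\ R(e,k,l)\}$ with $R$ decidable. It is $\Pi^0_2$-*complete* if, in addition, every $\Pi^0_2$ set is its preimage under a computable map. In that case neither it nor its complement is recursively enumerable. We write $\mathbb{N}=\{0,1,2,\dots\}$ and recall four classical results.

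**Theorem 2.1.**

(a) [23] *From a Turing machine with inputs $(i,j)\in\mathbb{N}^2$ one can compute a finite system of word rewriting rules, a state symbol $\mathsf s$, words $e_0,e_1$ without state symbols, and a word $\beta$, with the following properties. The left side of each rule contains a state symbol. The word $e_0\,\mathsf s\,0^i1^j e_1$ can be rewritten into $\beta$ if and only if the machine halts on $(i,j)$.*

(b) [25] *The set of Turing machines that halt on infinitely many inputs is $\Pi^0_2$-complete.*

(c) [26] *Some decreasing computable sequence of rationals has a non-computable limit in $(0,1/2)$.*

(d) [27] *The first-order theory of the ordered field of real numbers is decidable.*

## 3. Edge Conditions and Invariant Sets

We first show that the equivalence of pairs can prescribe edges of a convex set in chosen normal directions.

**Definition 3.1.** An *edge condition* is a pair $(v,\Gamma)$, where $v\in\mathbb{Q}^n\setminus\{0\}$ and $\Gamma\subseteq v^\perp$ is a finite union of rational polyhedral cones of dimension $n-1$. A set $K\in\mathscr{K}^n$ *satisfies* it if
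$$K(u)\dot-[0,v]\neq\emptyset\quad\text{for all }u\in\Gamma.$$

The next lemma is a special case of the classical criterion for polytopal summands [24, Section 3.2]. We include its short proof.

**Lemma 3.1.** *Let $v_1,v_2\in\mathbb{Q}^n$ be linearly independent, let $Z:=[0,v_1]+[0,v_2]$, and let $K\in\mathscr{K}^n$. Then $\sigma_K-\sigma_Z$ is convex if and only if $K$ satisfies $(v_1,v_1^\perp)$ and $(v_2,v_2^\perp)$.*

*Proof.* If $\sigma_K-\sigma_Z$ is convex, then $K=Z+M$ for some $M\in\mathscr{K}^n$. For $u\in v_j^\perp$, the face $K(u)=Z(u)+M(u)$ contains a translate of $[0,v_j]$.

Conversely, take two points whose images under $u\mapsto(\langle u,v_1\rangle,\langle u,v_2\rangle)$ are linearly independent. Let $w$ be a direction vector of the line through them. This line misses $v_1^\perp\cap v_2^\perp$ and lies in neither hyperplane.

Along the line, $\sigma_Z$ is piecewise affine. Its slope changes only at a point $u\in v_j^\perp$, where it jumps by $|\langle w,v_j\rangle|$. At the same point the slope of $\sigma_K$ jumps by
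$$\sigma_{K(u)}(w)+\sigma_{K(u)}(-w)\ge|\langle w,v_j\rangle| .$$
Hence $\sigma_K-\sigma_Z$ is convex on the line. Such pairs of points are dense, so continuity finishes the proof. □

**Proposition 3.1.** *Let $(v_1,\Gamma_1)$ and $(v_2,\Gamma_2)$ be edge conditions with $v_1,v_2$ linearly independent, and let $A$ be a rational polytope satisfying both. Then one can compute a rational polytope $B$ such that $\mathscr{F}(A,B)$ consists exactly of the sets in $\mathscr{K}^n$ satisfying both conditions.*

*Proof.* Fix $j\in\{1,2\}$. The hyperplanes of $v_j^\perp$ that bound the cones forming $\Gamma_j$ cut $v_j^\perp$ into finitely many closed chambers, and $\Gamma_j$ is a union of chambers. Write each chamber $Q\not\subseteq\Gamma_j$ as
$$Q=\{u\in v_j^\perp:\langle u,z_i\rangle\le0,\ i=1,\dots,k\},$$
with distinct nonzero rational vectors $z_i\in v_j^\perp$. Put
$$V_Q:=\{0,\ v_j,\ z_1+t_1v_j,\dots,z_k+t_kv_j\}.$$
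Choose the rationals $t_i$ so that no difference of two distinct points of $V_Q$ is parallel to $v_{3-j}$. This is possible, because each pair of points excludes at most one value of some $t_i$ or of some $t_i-t_{i'}$. The only pair in $V_Q$ whose difference is parallel to $v_j$ is $\{0,v_j\}$.

Let $W$ be the sum of the polytopes $\operatorname{conv}V_Q$, taken over both $j$ and all these chambers. It has two properties.

(i) If $u\in v_j^\perp\setminus\Gamma_j$, then $W(u)$ contains a translate of $[0,v_j]$. Indeed, $u$ lies in a chamber $Q\not\subseteq\Gamma_j$, and then $[0,v_j]\subseteq(\operatorname{conv}V_Q)(u)$.

(ii) For $u$ in a dense subset of $\Gamma_j$, the face $W(u)$ is a point. To see this, take $u\in\Gamma_j$ in the relative interior of a chamber. Require also that $u$ is not orthogonal to any difference of two distinct points of the same set $V_Q$, unless that difference is parallel to $v_j$. These requirements remove only finitely many proper subspaces of $v_j^\perp$. If $Q$ has index $3-j$, then $\langle u,\cdot\rangle$ is injective on $V_Q$. If $Q$ has index $j$, the only tie is between $0$ and $v_j$, and it is not at the maximum because $u\notin Q$. This proves (ii).

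If $K$ satisfies both edge conditions, then (i) shows that $K+W$ satisfies $(v_j,v_j^\perp)$ for $j=1,2$.

Conversely, suppose that $K+W$ satisfies these two conditions. By (ii), $K(u)$ contains a translate of $[0,v_j]$ for a dense set of $u\in\Gamma_j$. Since $K$ is compact, the set of all such $u$ is closed. Thus $K$ satisfies $(v_j,\Gamma_j)$.

By Lemma 3.1, the two edge conditions hold for $K$ if and only if $\sigma_K+\sigma_W-\sigma_Z$ is convex. Taking $K=A$ gives $A+W=Z+B$, where $B:=(A+W)\dot-Z$. This is an intersection of four rational translates of $A+W$, so it is a rational polytope that can be computed. Since $\sigma_B-\sigma_A=\sigma_W-\sigma_Z$, the result follows. □

We now describe what two edge conditions can express.

**Definition 3.2.** An *affine system* in $\mathbb{R}^d$ is a finite family of pairs $(T_i,D_i)$. Here $T_i:\mathbb{R}^d\to\mathbb{R}^d$ is a rational affine map, and $D_i$ is a rational pointed polyhedral cone, possibly $\{0\}$. A set $G\in\mathscr{K}^d$ is *invariant* if
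$$T_i(G)\subseteq G+D_i\quad\text{for all }i.$$

In terms of Kuroiwa's lower set less relation, invariance means $G\preceq^l_{D_i}T_i(G)$ for all $i$.

Write the points of $\mathbb{R}^{2d+3}$ as $z=(x_1,s_1,x_2,s_2,\mu)$, with $x_1,x_2\in\mathbb{R}^d$ and $s_1,s_2,\mu\in\mathbb{R}$. Put $\mu_1:=1-\mu$ and $\mu_2:=\mu$. For $G\in\mathscr{K}^d$ and $\{j,k\}=\{1,2\}$, define
$$P_j(G):=\{z:\ \mu_j=1,\ x_j\in G,\ 0\le s_j\le1,\ x_k=0,\ s_k=0\},$$
$$J(G):=\operatorname{conv}\big(P_1(G)\cup P_2(G)\big).$$
Thus $J(G)$ is the join of two prisms over $G$. Its face $\{\mu_j=1\}$ is $P_j(G)$, so $J(G)\subseteq J(G')$ if and only if $G\subseteq G'$.

**Theorem 3.1.** *Let $\Delta$ be a rational polytope which is invariant for an affine system in $\mathbb{R}^d$, and let $A:=J(\Delta)$. Then one can compute a rational polytope $B\subseteq\mathbb{R}^{2d+3}$ such that*

(a) *$J(G)\in\mathscr{F}(A,B)$ for every invariant $G\subseteq\Delta$;*

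(b) *every $K\in\mathscr{F}(A,B)$ with $K\subseteq A$ contains $J(G)$ for some invariant $G\subseteq\Delta$.*

*Proof.* Add the pair $(T_0,D_0):=(\mathrm{id},\{0\})$ to the system. This does not change the invariant sets. Write $T_ix=\widetilde T_ix+b_i$ with $\widetilde T_i$ linear, and put
$$D_i^\circ:=\{\ell\in\mathbb{R}^d:\langle\ell,x\rangle\le0\text{ for all }x\in D_i\},$$
$$\Omega:=\{\omega\in\mathbb{R}^{d+2}:\langle\omega,(x,s,1)\rangle\le0\text{ for all }x\in\Delta,\ s\in[0,1]\}.$$
Both are rational polyhedral cones with nonempty interior, because $D_i$ is pointed and $\Delta$ is bounded.

Let $\{j,k\}=\{1,2\}$, and let $v_j$ be the unit vector of the coordinate $s_j$. For each $i$, consider the affine functions
$$\psi(z):=\langle\ell,\ x_j+\widetilde T_ix_k+\mu_kb_i\rangle+\langle\omega,(x_k,s_k,\mu_k)\rangle .\tag{3.1}$$
The gradient of $\psi$ is orthogonal to $v_j$. It determines first $\ell$ and then $\omega$. Hence $(\ell,\omega)\mapsto\nabla\psi$ is a rational linear isomorphism from $\mathbb{R}^{2d+2}$ onto $v_j^\perp$. Let $\Gamma_j$ be the union over $i$ of the images of $D_i^\circ\times\Omega$. Then $(v_j,\Gamma_j)$ is an edge condition. By (3.1),
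$$\psi(z)=\begin{cases}\langle\ell,x_j\rangle,& z\in P_j(\Delta),\\ \langle\ell,T_ix_k\rangle+\langle\omega,(x_k,s_k,1)\rangle,& z\in P_k(\Delta).\end{cases}\tag{3.2}$$

Let $G\subseteq\Delta$ be invariant and let $(\ell,\omega)\in D_i^\circ\times\Omega$. Since $T_i(G)\subseteq G+D_i$, formula (3.2) gives $\psi\le\sigma_G(\ell)$ on $P_k(G)$. So the maximum of $\psi$ on $J(G)$ equals $\sigma_G(\ell)$. It is attained on the whole segment $P_j(\{x\})$ for any $x\in G(\ell)$, and this segment is a translate of $[0,v_j]$.

Thus $J(G)$ satisfies both edge conditions. In particular, $A$ does. Let $B$ be given by Proposition 3.1. Then (a) holds.

To prove (b), let $K\subseteq A$ satisfy both edge conditions. On $A$ we have $0\le s_j\le\mu_j\le1$. A translate of $[0,v_j]$ in $A$ must therefore have $\mu_j=1$, so it equals $P_j(\{x\})$ for some $x\in\Delta$. It follows that
$$G_j:=\{x\in\Delta:P_j(\{x\})\subseteq K\}$$
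is nonempty. It is also compact and convex.

Take $\ell\in D_i^\circ$ and $\omega=0$. By the edge condition, $\psi$ attains its maximum over $K$ on a segment $P_j(\{x\})$ with $x\in G_j$. Since $P_k(G_k)\subseteq K$, formula (3.2) yields
$$\sigma_{T_i(G_k)}(\ell)\le\sigma_{G_j}(\ell)\quad\text{for all }\ell\in D_i^\circ .$$
The closed convex set $G_j+D_i$ has support function $\sigma_{G_j}$ on $D_i^\circ$ and $+\infty$ elsewhere. Hence
$$T_i(G_k)\subseteq G_j+D_i .\tag{3.3}$$
For $i=0$ and both choices of $j$, this gives $G_1=G_2=:G$. Now (3.3) says that $G$ is invariant, and $J(G)\subseteq K$ by convexity. □

**Remark 3.1.** Suppose that $\Delta$ contains a smallest invariant set $G^*$. By Theorem 3.1, $J(G^*)$ is then the smallest member of $\mathscr{F}(A,B)$ contained in $A$. So $(A,B)$ has exactly one minimal subpair, and its first set is $J(G^*)$.

**Example 3.1.** Let $\Delta=\operatorname{conv}\{(0,0),(1,0),(1,1)\}$. Take the constant map with value $(1,1)$ and the map $(x,y)\mapsto(x/2,y/4)$, both with the cone $\{0\}$. The smallest invariant set is the closed convex hull of the points $(2^{-k},4^{-k})$, $k\in\mathbb{N}$. The minimal subpair of the resulting pair of polytopes thus records an entire infinite orbit.

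## 4. Path Connectedness and Undecidability of Solution Sets

We begin with the topology of the solution set. As in [8, 10], we minimize a scalar function over lower level sets. As in [13, 21], we contract through points that are strictly dominated.

**Theorem 4.1.** *For all $A,B\in\mathscr{K}^n$, the solution set $\mathrm{Min}(F,S)$ of (P) is nonempty and contractible. In particular, it is path connected.*

*Proof.* For $K\in S$, define
$$\Phi(K):=\min_{x\in\mathbb{R}^n}\int_{\mathbb{S}^{n-1}}\exp\big(\sigma_{K+x}(u)\big)\,du .$$
The integral is continuous in $(K,x)$. It tends to infinity as $\|x\|\to\infty$, uniformly for $K$ in a bounded family. So the minimum is attained and $\Phi$ is continuous.

Distinct $K,M\in S$ are not translates of each other. Strict convexity of the exponential therefore gives
$$\Phi\big(\tfrac12K+\tfrac12M\big)<\tfrac12\Phi(K)+\tfrac12\Phi(M).$$
If, in addition, $K\in L(M)$, then $\Phi(K)<\Phi(M)$.

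The members of $L(M)$ lie in $[0,\operatorname{diam}M]^n$. The map $L$ has a closed graph and nonempty compact convex values. Hence $\Phi$ has a unique minimizer $\mathscr{G}(M)$ on $L(M)$. By strict monotonicity of $\Phi$, this minimizer belongs to $\mathrm{Min}(F,S)$.

Let $U:=[0,1]^n$. We claim that $\mathscr{G}$ is continuous at $M$ in two cases: when $M\in\mathrm{Min}(F,S)$, and when $M=M_0+\varepsilon U$ with $M_0\in S$ and $\varepsilon>0$. Let $M_k\to M$, and let $K$ be a cluster point of the bounded sequence $\mathscr{G}(M_k)$. Then $K\in L(M)$. In the first case this already gives $K=M=\mathscr{G}(M)$.

In the second case, $M_0$ has a translate in $\operatorname{int}M$. So does $K_t:=(1-t)\mathscr{G}(M)+tM_0$ for $0<t\le1$. Thus $K_t\in L(M_k)$ for large $k$, which gives $\Phi(K)\le\Phi(K_t)$. Letting $t\to0$ and using uniqueness of the minimizer, we obtain $K=\mathscr{G}(M)$. This proves the claim.

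Fix $K_1\in\mathrm{Min}(F,S)$. By the claim, the map
$$(K,t)\mapsto\mathscr{G}\big((1-t)K+tK_1+t(1-t)U\big)$$
is continuous on $\mathrm{Min}(F,S)\times[0,1]$. It contracts $\mathrm{Min}(F,S)$ to $K_1$. □

In $\mathbb{R}^n$, this sharpens the result of [7] that the number of equivalent minimal pairs, up to translation, is one or uncountable.

We turn to the recognition of minimal solutions. For $E\subseteq\mathbb{N}^2$, put
$$\theta_E:=\inf\{2^{-i}(3/2)^j:(i,j)\in E\},\qquad\inf\emptyset:=+\infty .$$
The next lemma adds weights to the standard encoding of computations by words and matrices [2, 20, 22].

**Lemma 4.1.** *From a Turing machine with halting set $E\subseteq\mathbb{N}^2$ one can compute a nonempty finite alphabet $I$, integer $6\times6$ matrices $N_a$ and weights $\theta_a\in\{\frac12,1,\frac32\}$ for $a\in I$, and vectors $c,m_0\in\mathbb{Z}^6$, with the following property. For a possibly empty word $w=a_1\cdots a_l$ over $I$, let*
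$$\chi(w):=\langle c,N_{a_l}\cdots N_{a_1}m_0\rangle,\qquad\theta(w):=\theta_{a_1}\cdots\theta_{a_l}.$$
*Then $\chi(w)$ is an integer not less than $-1$, and $\inf\{\theta(w):\chi(w)=-1\}=\theta_E$.*

*Proof.* Take the rewriting system of Theorem 2.1 (a). Add new letters $\mathsf X,\mathsf Y$ and the rules
$$\mathsf X\to\mathsf X1,\qquad\mathsf X\to\mathsf Y,\qquad\mathsf Y\to\mathsf Y0,\qquad\mathsf Y\to\mathsf s .$$
Give the first of these rules weight $3/2$ and the third weight $1/2$. All other rules have weight $1$. The weight of a derivation is the product of the weights of the rules it applies.

Let $\alpha:=e_0\mathsf Xe_1$. In a derivation from $\alpha$ to $\beta$, no old rule applies until a word $e_0\,\mathsf s\,0^i1^je_1$ is reached, and no new rule applies afterwards. The weights of such derivations are therefore exactly the numbers $2^{-i}(3/2)^j$ with $(i,j)\in E$.

Let $\Lambda$ be the rewriting alphabet together with a new letter $\#$. Let $I$ consist of the letters of $\Lambda$, each with weight $1$, and one further letter for each rule, with the weight of that rule. Define word morphisms $g,h:I^*\to\Lambda^*$ as follows. Both fix the letters of $\Lambda$. For the letter $a$ of a rule $e\to e'$, put $h(a):=e$ and $g(a):=e'$. Consider the equation
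$$\alpha\,\#\,g(w)=h(w)\,\#\,\beta .\tag{4.1}$$
Write $w=w_0\#w_1\#\cdots\#w_p$, with blocks free of $\#$. Then (4.1) means
$$\alpha=h(w_0),\qquad g(w_k)=h(w_{k+1})\quad(0\le k<p),\qquad g(w_p)=\beta .$$
The word $g(w_k)$ arises from $h(w_k)$ by applying the rules that occur in $w_k$ at disjoint places. So each solution $w$ gives a derivation from $\alpha$ to $\beta$ of weight $\theta(w)$. Conversely, each derivation gives a solution of the same weight, with one block per step.

Number the letters of $\Lambda$ by $1,\dots,b$, and let $\nu(e)$ be the value of the word $e$ in base $b$ with these digits. The map $\nu$ is injective, and $\nu(ee')=b^{|e'|}\nu(e)+\nu(e')$. Put
$$\xi:=\nu(\alpha\#g(w)),\qquad\eta:=\nu(h(w)),\qquad m(w):=(1,\xi,\eta,\xi^2,\xi\eta,\eta^2).$$
Appending a letter $a$ to $w$ changes $\xi$ and $\eta$ by integer affine maps that depend only on $a$. Hence $m(wa)=N_am(w)$ for an integer matrix $N_a$. Let $m_0$ be the value of $m$ at the empty word, and let $c$ be the coefficient vector of the polynomial
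$$\big(\xi-b^{|\beta|+1}\eta-\nu(\#\beta)\big)^2-1 .$$
Then $\chi(w)\ge-1$, with equality exactly when (4.1) holds. □

From now on, we fix
$$\Delta:=\{(r,y,q)\in\mathbb{R}\times\mathbb{R}^6\times\mathbb{R}:\ \|y\|_1\le r\le1,\ 0\le q\le1\},\qquad A:=J(\Delta)\subseteq\mathbb{R}^{19}.\tag{4.2}$$
The vertices of $\Delta$ are $(0,0,0)$, $(0,0,1)$, and the 24 vertices of the facet $\Delta_1:=\Delta\cap\{r=1\}$. Thus $A$ has 104 vertices, all in $\{-1,0,1\}^{19}$.

In the next proof, $y$ carries a computation, $q$ carries its weight, and $r$ records a level. A successful computation whose weight is below the current level forces a restart at a lower level.

**Proposition 4.1.** *From a Turing machine with halting set $E\subseteq\mathbb{N}^2$ one can compute a rational polytope $B\subseteq\mathbb{R}^{19}$ and a rational linear function $\varphi$ on $\mathbb{R}^8$ such that $(A,B)$ has exactly one minimal subpair. The first set of this subpair is $J(G^*)$, where $G^*\subseteq\Delta$ has the following properties:*

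(a) $\min\{\theta_E,\frac12\}\le\min_{G^*}\varphi\le\theta_E$;

(b) *$G^*=\Delta$ if and only if $\theta_E=0$;*

(c) *if $E=\emptyset$, then $r\ge\frac14$ on $G^*$.*

*Proof.* Take the data of Lemma 4.1. Choose an integer $\lambda\ge2$ which bounds $\|m_0\|_1$ and the $\ell_1$ operator norms of all $N_a$. Put
$$y_0:=\frac{m_0}{\lambda},\qquad\varepsilon:=\frac{1}{4\lambda\|c\|_\infty+4},$$
and define
$$T_a(r,y,q):=\Big(r,\frac{N_ay}{\lambda},\frac{\theta_aq}{\lambda}\Big),\qquad\gamma(t):=(t,ty_0,1),\qquad\varphi(r,y,q):=r+\varepsilon\big(\lambda\langle c,y\rangle+q\big).$$
Each $T_a$ maps $\Delta$ into $\Delta$ and $\Delta_1$ into $\Delta_1$. Also, $\gamma(t)\in\Delta$ if and only if $t\in[0,1]$. By the choice of $\varepsilon$,
$$\tfrac34r\le\varphi(r,y,q)\le r+\tfrac14\quad\text{on }\Delta.\tag{4.3}$$
For $w=a_1\cdots a_l$, let $T_w:=T_{a_l}\circ\cdots\circ T_{a_1}$. Direct substitution gives
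$$\varphi\big(T_w\gamma(t)\big)=t+\varepsilon\lambda^{-|w|}\big(t\chi(w)+\theta(w)\big).\tag{4.4}$$

Consider the affine system consisting of

- the constant maps to the vertices of $\Delta_1$, each with the cone $\{0\}$;
- the maps $T_a$, $a\in I$, each with the cone $\{0\}$;
- the restart map $\gamma\circ\varphi$, with the cone $D:=\mathbb{R}_+(1,y_0,0)$.

We first describe the invariant subsets of $\Delta$. Let $G$ be compact and convex with $\Delta_1\subseteq G\subseteq\Delta$. Then $\{t:\gamma(t)\in G\}=[t_G,1]$ for some $t_G\in[0,1]$. For $x\in G$,
$$\gamma(\varphi(x))\in G+D\iff\varphi(x)\ge t_G\iff\gamma(\min\{\varphi(x),1\})\in G.\tag{4.5}$$
So a compact convex subset of $\Delta$ is invariant exactly when it contains $\Delta_1$ and is mapped into itself by all $T_a$ and by $\gamma\circ\min\{\varphi,1\}$.

By (4.3), the set $\Delta$ has these properties. They are preserved under intersections. Hence $\Delta$ contains a smallest invariant set $G^*$. Theorem 3.1 and Remark 3.1 now provide $B$ and the unique minimal subpair.

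(a) Put $\varphi^*:=\min_{G^*}\varphi$ and $t:=t_{G^*}$. Let $w$ be a word with $\chi(w)=-1$. Since $T_w\gamma(t)\in G^*$, relations (4.4) and (4.5) give
$$t\le\varphi^*\le t+\varepsilon\lambda^{-|w|}\big(\theta(w)-t\big).$$
Thus $t\le\theta(w)$. As $\varepsilon\lambda^{-|w|}\le1$, it follows that $\varphi^*\le\theta(w)$. Taking the infimum over such words gives $\varphi^*\le\theta_E$.

For the lower bound, let $\tau:=\min\{\theta_E,\frac12\}$ and
$$G:=\{x\in\Delta:\ \varphi(T_wx)\ge\tau\text{ for every word }w\},$$
where the empty word is included. This set is compact and convex, and every $T_a$ maps it into itself. It contains $\Delta_1$ by (4.3).

Moreover, $\gamma(\tau)\in G$. Indeed, $\tau\chi(w)+\theta(w)\ge0$ is clear when $\chi(w)\ge0$. When $\chi(w)=-1$, it follows from $\theta(w)\ge\theta_E\ge\tau$. So (4.4) applies in both cases.

Therefore $\varphi\ge\tau\ge t_G$ on $G$, and $G$ is invariant by (4.5). Hence $G^*\subseteq G$ and $\varphi^*\ge\tau$.

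(b) If $\theta_E>0$, then $\varphi^*>0=\varphi(0,0,0)$, so $G^*\neq\Delta$. If $\theta_E=0$, then $t_{G^*}\le\varphi^*=0$, so $(0,0,1)=\gamma(0)\in G^*$. The iterates of this point under any $T_a$ converge to $(0,0,0)$. Thus $G^*$ contains every vertex of $\Delta$.

(c) If $E=\emptyset$, then $\varphi\ge\frac12$ on $G^*$ by (a). The assertion follows from (4.3). □

We can now determine the exact complexity of minimality.

**Theorem 4.2.** *Let $n\ge19$. The set of minimal pairs of rational polytopes in $\mathbb{R}^n$ is $\Pi^0_2$-complete. This remains true if the first polytope is fixed to be the polytope $A$ in (4.2). In particular, minimality is undecidable, and neither the minimal pairs nor the non-minimal pairs can be recursively enumerated.*

*Proof.* Minimality is unchanged when $\mathbb{R}^{19}$ is embedded in $\mathbb{R}^n$, because subpairs stay in the same subspace. So it suffices to prove hardness for $n=19$.

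Given a machine with halting set $H\subseteq\mathbb{N}$, form a machine with halting set $E:=H\times\{0\}$, and compute $B$ by Proposition 4.1. Then
$$(A,B)\text{ is minimal}\iff G^*=\Delta\iff\inf_{i\in H}2^{-i}=0\iff H\text{ is infinite}.$$
Hardness follows from Theorem 2.1 (b).

It remains to show that minimality is a $\Pi^0_2$ property of a pair $(A',B')$ of rational polytopes in $\mathbb{R}^n$. In this part, distances refer to the maximum norm, whose unit ball we denote by $V$.

For a nonempty rational polytope $P\subseteq A'$ and an integer $k\ge1$, let $R(P,k)$ be the following statement. There are nonempty polytopes
$$K_k\subseteq P+\tfrac1kV,\qquad M_k\subseteq B'+\tfrac1kV,$$
with vertices in $\frac1k\mathbb{Z}^n$, such that $A'+M_k$ and $B'+K_k$ are at Hausdorff distance at most $2/k$. This statement is decidable by a finite search.

If $(A',B')$ has a subpair $(K,M)$ with $K\subseteq P$, then $R(P,k)$ holds for all $k$: take the convex hulls of the grid points within distance $1/k$ of $K$ and of $M$. Conversely, if $R(P,k)$ holds for all $k$, then a subsequence of $(K_k,M_k)$ converges to such a subpair.

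By strict separation, every proper compact convex subset of $A'$ lies in a rational polytope $P\subsetneq A'$. Hence $(A',B')$ is minimal if and only if, for every nonempty rational polytope $P\subsetneq A'$, there is a $k$ for which $R(P,k)$ fails. This condition is $\Pi^0_2$. □

**Corollary 4.1.** *There is a rational polytope $B\subseteq\mathbb{R}^{19}$ such that $(A,B)$ is not minimal, but no other subpair of $(A,B)$ consists of polytopes, even with real vertices.*

*Proof.* Fix $B$ and $N$. The existence of a proper subpair formed by polytopes with at most $N$ vertices is a first-order sentence over the reals. By Theorem 2.1 (d), the polytopes $B$ for which this sentence holds for some $N$ form a recursively enumerable set.

This set is contained in the set of $B$ for which $(A,B)$ is not minimal. The latter is not recursively enumerable by Theorem 4.2, so the inclusion is strict. □

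By [6], the situation of Corollary 4.1 cannot occur in $\mathbb{R}^3$. Our last result in this section shows that the difficulty persists when approximate answers are allowed.

**Theorem 4.3.** *Let $A\subseteq\mathbb{R}^{19}$ be the polytope in (4.2).*

(a) *There is a rational polytope $B$ such that $(A,B)$ has exactly one minimal subpair $(K,M)$, and neither $K$ nor $M$ is computable.*

(b) *No algorithm returns, for every rational polytope $B\subseteq\mathbb{R}^{19}$, a rational polytope within Euclidean Hausdorff distance $1/12$ of the first set of some minimal subpair of $(A,B)$.*

*Proof.* (a) Let $\kappa\in(0,\frac12)$ be the limit in Theorem 2.1 (c). The set
$$E:=\{(i,j)\in\mathbb{N}^2:2^{-i}(3/2)^j>\kappa\}$$
is recursively enumerable, so it is a halting set. The numbers $2^{-i}(3/2)^j$ are dense in $(0,\infty)$, because $\log(3/2)/\log2$ is irrational. Hence $\theta_E=\kappa$.

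Proposition 4.1 gives $K=J(G^*)$ with $\min_{G^*}\varphi=\kappa$. The rational linear function $z\mapsto\varphi(x_1)+\varphi(x_2)$ therefore has minimum $\kappa$ on $K$. If $K$ were computable, $\kappa$ would be computable. The same conclusion holds for $M$, since $\sigma_K=\sigma_M+\sigma_A-\sigma_B$.

(b) Given a Turing machine, let $E:=\mathbb{N}^2$ if it halts on the empty input, and let $E:=\emptyset$ otherwise. A machine with halting set $E$ can be computed from the given one. Apply Proposition 4.1, and let $r_1,r_2$ be the first coordinates of $x_1,x_2$.

The minimum of $r_1+r_2$ on $J(G^*)$ is $0$ in the first case and at least $1/4$ in the second. An approximation within distance $1/12$ determines this minimum up to $\sqrt2/12<1/8$. It would thus decide the halting problem. □

**Remark 4.1.** The proof of Theorem 4.1, like the arguments in [8, 10], uses a map that sends each feasible point to a minimal solution below it. Theorem 4.3 shows that, in dimension 19, the basic step of shrinking a pair of rational polytopes to a minimal pair inside it cannot be performed by an algorithm, even to a fixed accuracy.

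## 5. Application to Quasidifferentials and DC Decompositions

A directionally differentiable function $f:\mathbb{R}^n\to\mathbb{R}$ is *quasidifferentiable* at $x$ [4] if
$$f'(x;\cdot)=\sigma_K-\sigma_M\quad\text{for some }K,M\in\mathscr{K}^n .$$
The pair $[K,-M]$ is then a *quasidifferential* of $f$ at $x$. It is called *minimal* if $(K,M)$ is a minimal pair. The rules of quasidifferential calculus tend to enlarge these sets, which is why one wants to remove redundant parts [17].

The same issue arises when a function is written as a difference of convex (DC) functions.

**Definition 5.1.** A decomposition $f=f_1-f_2$ into finite convex functions is *pointwise minimal* if every such decomposition $f=g_1-g_2$ with $g_1\le f_1$ and $g_1(0)=f_1(0)$ has $g_1=f_1$.

The condition at the origin only prevents the subtraction of a common constant.

**Theorem 5.1.** *There is a function $f_1:\mathbb{R}^{19}\to\mathbb{R}$, the maximum of 104 linear forms with coefficients in $\{-1,0,1\}$, with the following property. Let the input $f_2$ be a maximum of finitely many rational linear forms, and let $f:=f_1-f_2$. Then the following statements are equivalent, and deciding them is $\Pi^0_2$-complete:*

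(a) *$[\partial f_1(0),-\partial f_2(0)]$ is a minimal quasidifferential of $f$ at $0$;*

(b) *the decomposition $f=f_1-f_2$ is pointwise minimal.*

*Proof.* Let $f_1:=\sigma_A$ with $A$ as in (4.2), and write $f_2=\sigma_B$. Statement (a) says that $(A,B)$ is minimal. By Theorem 4.2, only the equivalence needs proof.

A proper subpair $(K,M)$ gives the decomposition $f=\sigma_K-\sigma_M$, which violates (b). Thus (b) implies (a).

Now assume (a), and let $f=g_1-g_2$ be as in Definition 5.1. The directional derivatives $g_1'(0;\cdot)$ and $g_2'(0;\cdot)$ are sublinear. Their difference is $f$, because $f$ is positively homogeneous. Convexity and $g_1(0)=0$ give
$$g_1'(0;\cdot)\le g_1\le f_1 .$$
So the two derivatives are the support functions of a subpair of $(A,B)$. Minimality forces $g_1'(0;\cdot)=f_1$, and hence $g_1=f_1$. □

## 6. Conclusions

Minimal pairs of compact convex sets form the contractible solution set of a convex set optimization problem ordered by the Minkowski difference. We proved that, in dimension at least 19, recognizing minimal pairs of rational polytopes is $\Pi^0_2$-complete, and that shrinking such a pair to a minimal one cannot be done or approximated algorithmically. Every effective system of minimality criteria for these dimensions is therefore incomplete.

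We do not claim that 19 is the least dimension in which minimality is undecidable. Theorem 4.3 also concerns only minimal pairs contained in the given pair. It leaves open whether some other equivalent minimal pair can always be computed, and whether one can always be chosen to consist of polytopes.

## References

[1] C. Bauer, Minimal and reduced pairs of convex bodies, Geom. Dedicata 62 (1996), 179-192.

[2] V.D. Blondel, V. Canterini, Undecidable problems for probabilistic automata of fixed dimension, Theory Comput. Syst. 36 (2003), 231-245.

[3] V.D. Blondel, J.N. Tsitsiklis, The boundedness of all products of a pair of matrices is undecidable, Systems Control Lett. 41 (2000), 135-140.

[4] V.F. Demyanov, A.M. Rubinov, Quasidifferential Calculus, Optimization Software, New York, 1986.

[5] J. Grzybowski, Minimal pairs of convex compact sets, Arch. Math. 63 (1994), 173-181.

[6] J. Grzybowski, Minimal quasidifferential of a piecewise linear function in $\mathbb{R}^3$, Z. Anal. Anwend. 24 (2005), 189-202.

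[7] J. Grzybowski, R. Urbański, On the number of minimal pairs of compact convex sets that are not translates of one another, Studia Math. 158 (2003), 59-63.

[8] Y. Han, S.H. Wang, N.J. Huang, Arcwise connectedness of the solution sets for set optimization problems, Oper. Res. Lett. 47 (2019), 168-172.

[9] The Heine-Shephard problem, preprint, arXiv:2612.47584.

[10] M. Kapoor, W. Ahmad, P.K. Sharma, Path connectedness of solution sets for partially ordered set optimization problems, J. Nonlinear Var. Anal. 8 (2024), 973-986.

[11] E. Karaman, M. Soyertem, İ.A. Güvenç, D. Tozkan, M. Küçük, Y. Küçük, Partial order relations on family of sets and scalarizations for set optimization, Positivity 22 (2018), 783-802.

[12] D. Kuroiwa, Some criteria in set-valued optimization, Sūrikaisekikenkyūsho Kōkyūroku 985 (1997), 171-176.

[13] D.T. Luc, Contractibility of efficient point sets in normed spaces, Nonlinear Anal. 15 (1990), 527-535.

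[14] E.K. Makarov, N.N. Rachkovski, Efficient sets of convex compacta are arcwise connected, J. Optim. Theory Appl. 110 (2001), 159-172.

[15] D. Pallaschke, S. Scholtes, R. Urbański, On minimal pairs of convex compact sets, Bull. Polish Acad. Sci. Math. 39 (1991), 105-109.

[16] D. Pallaschke, R. Urbański, Some criteria for the minimality of pairs of compact convex sets, Z. Oper. Res. 37 (1993), 129-150.

[17] D. Pallaschke, R. Urbański, Reduction of quasidifferentials and minimal representations, Math. Program. 66 (1994), 161-180.

[18] D. Pallaschke, R. Urbański, Pairs of Compact Convex Sets, Kluwer Academic Publishers, Dordrecht, 2002.

[19] D. Pallaschke, R. Urbański, Minimal pairs of compact convex sets, Banach Center Publ. 64 (2004), 147-158.

[20] M.S. Paterson, Unsolvability in $3\times3$ matrices, Stud. Appl. Math. 49 (1970), 105-107.

[21] B. Peleg, Topological properties of the efficient point set, Proc. Amer. Math. Soc. 35 (1972), 531-536.

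[22] E.L. Post, A variant of a recursively unsolvable problem, Bull. Amer. Math. Soc. 52 (1946), 264-268.

[23] E.L. Post, Recursive unsolvability of a problem of Thue, J. Symbolic Logic 12 (1947), 1-11.

[24] R. Schneider, Convex Bodies: The Brunn-Minkowski Theory, 2nd ed., Cambridge University Press, Cambridge, 2014.

[25] R.I. Soare, Recursively Enumerable Sets and Degrees, Springer, Berlin, 1987.

[26] E. Specker, Nicht konstruktiv beweisbare Sätze der Analysis, J. Symbolic Logic 14 (1949), 145-158.

[27] A. Tarski, A Decision Method for Elementary Algebra and Geometry, 2nd ed., University of California Press, Berkeley, 1951.
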